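# AN ASYNCHRONOUS ITERATIVE ALGORITHM WITH SHARP STEP SIZE CONDITIONS FOR THE MULTIPLE SPLIT COMMON FIXED POINT PROBLEM OF DEMICONTRACTIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study solvable multiple split common fixed point problems for demicontractive mappings that satisfy the demiclosedness principle. The cyclic and simultaneous algorithms of Tang, Peng and Liu are two schedules of a single iteration, in which each update may use an outdated iterate. We prove weak convergence of this iteration, with no bound on the delays, under three conditions: every mapping is used regularly, the sum of the normalized steps in progress at one time has upper limit below one, and a quadratic inequality for overlapping updates holds up to a vanishing, square-summable excess. If the steps are bounded away from zero and no evaluation is repeated, the last condition is also necessary. For almost cyclic control, $M$ workers and delays at most $\tau$, where $2\le M\le\tau+1$, the largest constant normalized step that always gives convergence is exactly $1/(M+\sqrt{(M-1)\tau})$.

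*2020 Mathematics Subject Classification.* 47J25, 47H09, 65Y05.

*Key words and phrases.* demicontractive mappings, split common fixed point, asynchronous iteration, step size, interval graph.

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces, let $A:H_1\to H_2$ be a nonzero bounded linear operator, and put $\lambda=\|A\|^2$. Given mappings $U_1,\dots,U_p$ of $H_1$ and $T_1,\dots,T_r$ of $H_2$, the multiple split common fixed point problem of Censor and Segal [3] is to

$$\text{find } x^*\in\bigcap_{i=1}^p Fix(U_i)\ \text{ with }\ Ax^*\in\bigcap_{j=1}^r Fix(T_j).\tag{1.1}$$

We allow $r=0$, which gives the common fixed point problem. We call (1.1) *admissible* if it has a solution, each $U_i$ is $\beta_i$-demicontractive, each $T_j$ is $\mu_j$-demicontractive, and all $I-U_i$ and $I-T_j$ are demiclosed at zero.

Moudafi [10] treated admissible problems with $p=r=1$. For $p,r\ge1$, Tang, Peng and Liu [13] gave two algorithms. In both, $\{\eta_j\}$ and $\{\omega_i\}$ are positive weights with sum one, and $y_k=x_k+\gamma\sum_j\eta_jA^*(T_j-I)Ax_k$.

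**Algorithm 1** (simultaneous).
$$x_{k+1}=(1-\alpha_k)y_k+\alpha_k\sum_{i=1}^p\omega_iU_iy_k.$$

**Algorithm 2** (cyclic). With $[k]=(k\bmod p)+1$,
$$x_{k+1}=(1-\alpha_k)y_k+\alpha_kU_{[k]}y_k.$$

Theorems 3.1 and 3.2 of [13] give weak convergence when $0<\gamma<(1-\max\mu_j)/\lambda$ and $\delta<\alpha_k<1-\max\beta_i-\delta$ for some $\delta>0$. For Algorithm 2 the $U_i$ are also assumed continuous. Wang and Cui [14] showed that continuity is unnecessary for a related cyclic method. Cegielski developed a general framework for such methods [1], and found better constants for convex combinations and compositions of demicontractive mappings [2].

These methods are synchronous: each stage waits for all evaluations of the preceding one. Building on the ARock method [12, 5], Heaton and Censor [6] removed the waiting for nonexpansive mappings and $r=0$.

**Algorithm 3.** For an almost cyclic control $i(n)$ and delays $0\le\tau_n\le\tau$,
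$$x_{n+1}=x_n-a_n(I-U_{i(n)})x_{n-\tau_n}.$$

They proved weak convergence for $0<\epsilon\le a_n\le1/(2\tau+1+\epsilon)$ [6, Theorem 1]. For asynchronous gradient methods with $M$ workers, constant steps of order $1/\sqrt{M\tau}$ appear in [7], steps inversely proportional to the current delay in [7, 9], and delay-independent constant steps in [15].

We ask exactly which delays and steps can be allowed for (1.1), and consider a scheme that contains all three algorithms.

**Asynchronous iteration scheme.** Fix a control $i(n)\in\{1,\dots,p+r\}$, normalized steps $a_n>0$, and integers $0\le d(n)\le n$ with $d(n)\to\infty$. For $x_0\in H_1$, put

$$x_{n+1}=x_n-g_n,\qquad g_n=\begin{cases}a_n(1-\beta_i)(I-U_i)x_{d(n)},& i(n)=i\le p,\\[2pt] a_n\dfrac{1-\mu_j}{\lambda}A^*(I-T_j)Ax_{d(n)},& i(n)=p+j.\end{cases}\tag{1.2}$$

Thus *job* $n$ reads the iterate at time $d(n)$ and delivers its update at time $n$. It occupies the integer interval $J_n=[d(n),n]$, and its delay is $\tau_n=n-d(n)$. We write $n\sim l$, and say that the jobs *overlap*, if $J_n\cap J_l\ne\emptyset$. In particular $n\sim n$. Each job overlaps only finitely many others. Double sums over $n\sim l$ run over ordered pairs. We use the following conditions.

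**(C)** There are $c_1,c_2>0$ and $n_0<n_1<\cdots$ such that each window $I_\nu=[n_\nu,n_{\nu+1})$ satisfies
$$\sum_{n\in I_\nu}a_n\le c_2,\qquad \sum_{n\in I_\nu,\ i(n)=i}a_n\ge c_1\quad(1\le i\le p+r).$$

**(L)** The loads $\Lambda_s=\sum_{n:\,s\in J_n}a_n$ satisfy $\Lambda:=\limsup_s\Lambda_s<1$.

**(S)** There are $\varepsilon_n\ge0$, with $\varepsilon_n\to0$ and $\sum a_n\varepsilon_n^2<\infty$, such that every finitely supported real sequence $w$ satisfies
$$\sum_{n\sim l}w_nw_l\le\sum_n\frac{1+\varepsilon_n}{a_n}\,w_n^2.\tag{1.3}$$

Theorem 3.1 shows that (C), (L) and (S) give weak convergence for every admissible problem. It contains both theorems of [13]. Theorem 3.2 shows that (S) is necessary when $\inf a_n>0$ and only finitely many evaluations are repeated.

For $\varepsilon_n=0$, inequality (1.3) says that the matrix with entries $\sqrt{a_na_l}$ for $n\sim l$, and $0$ elsewhere, has norm at most one. Convergence therefore persists at this spectral bound and even beyond it, by a square-summable margin. The reason is a fourth-order estimate, Lemma 3.2, which takes the place of Fejér monotonicity.

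Theorem 3.3 gives two explicit rules. For almost cyclic control and $2\le M\le\tau+1$, the number $2\tau+1+\epsilon$ of [6] can be replaced by $M+\sqrt{(M-1)\tau}$, which is at most $2\tau+1$. If the mappings are handed out cyclically to $M\ge2$ workers, the steps $1/(\tau_n+M)$ give convergence whatever the speeds of the workers. For the class of admissible problems, neither rule can be multiplied by a constant greater than one. The orders of magnitude are those of [7, 9]. To our knowledge, the exact constants and the criterion (S) are new.

## 2. Preliminaries

We write $\Omega$ for the solution set of (1.1) and $\rightharpoonup$ for weak convergence.

**Definition 2.1.** Let $\kappa<1$. A mapping $S$ with a fixed point is *$\kappa$-demicontractive* if $\|Sx-z\|^2\le\|x-z\|^2+\kappa\|x-Sx\|^2$ for all $x$ and all $z\in Fix(S)$. Equivalently,
$$2\langle x-Sx,x-z\rangle\ge(1-\kappa)\|x-Sx\|^2.\tag{2.1}$$
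The mapping $I-S$ is *demiclosed at zero* if $y_n\rightharpoonup y$ and $y_n-Sy_n\to0$ imply $Sy=y$.

**Definition 2.2.** The scheme (1.2) is *universally convergent* if, for every admissible problem and every $x_0$, its iterates converge weakly to a point of $\Omega$. It is *repetition-free* if the pairs $(i(n),d(n))$ are distinct for all large $n$. It has *concurrency at most $M$* if each integer lies in at most $M$ of the intervals $J_n$, as happens with $M$ workers. The control is *almost cyclic* if all intervals of some fixed length contain every value of $i(n)$.

**Lemma 2.1.** *For an admissible problem, let $\rho_n$ be $\|(I-U_i)x_{d(n)}\|$ or $\|(I-T_j)Ax_{d(n)}\|$, according to the case in (1.2). There is $c_0>0$ such that*
$$2\langle g_n,x_{d(n)}-z\rangle\ge\max\{\|g_n\|^2/a_n,\ c_0a_n\rho_n^2\}\qquad(n\ge0,\ z\in\Omega).$$

*Proof.* If $i(n)=p+j$, then (2.1) bounds the left side below by $a_n(1-\mu_j)^2\rho_n^2/\lambda$. This is at least $\|g_n\|^2/a_n$, since $\|A^*\|^2=\lambda$. The other case is the same with $A$ replaced by $I$. □

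**Lemma 2.2.** (i) *It suffices to verify* (S) *for nonnegative $w$ supported in some fixed tail $[N,\infty)$.*

(ii) *If $\inf a_n>0$ and the overlap graph is connected, then* (S) *implies* (L).

*Proof.* (i) Replacing $w$ by $|w|$ cannot decrease the left side of (1.3). Only finitely many overlapping pairs have an index below $N$. Bound their terms by $2w_nw_l\le w_n^2+w_l^2$, and enlarge finitely many $\varepsilon_n$.

(ii) Let $a=\inf a_n$. Some job $l$ outside the finite set $G_s=\{n:s\in J_n\}$ overlaps a member of $G_s$. Take $w_n=a_n$ on $G_s$, $w_l=a^2$, and $w=0$ elsewhere. Then (1.3) gives
$$\Lambda_s^2+2a^3\le(1+o(1))(\Lambda_s+a^3)\qquad(s\to\infty).$$
Hence $\Lambda$ is finite and $\Lambda^2+a^3\le\Lambda$, so $\Lambda<1$. □

The next lemma bounds the spectral radius of the overlap graph. The proof of Theorem 3.3 will show that the bound is sharp.

**Lemma 2.3.** *Let $2\le M\le\tau+1$. If the concurrency is at most $M$ and all delays are at most $\tau$, then every finitely supported $w$ satisfies*
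$$\sum_{n\sim l}w_nw_l\le\Theta\sum_nw_n^2,\qquad\text{where }\ \Theta=M+\sqrt{(M-1)\tau}.$$

*Proof.* Put $k=M-1$ and $\xi=1+\sqrt{\tau/k}$. Then
$$\Theta=1+k\xi=1+2k+(\tau-k)/\xi.\tag{2.2}$$
Call an overlapping pair $l<n$ *nested*, written $l\prec n$, if $J_l\subset J_n$. Otherwise call it *crossing*. For crossing pairs we use $2w_nw_l\le w_n^2+w_l^2$.

For nested pairs, let $\nu_l=\#\{s:s\prec l\}$ and set
$$\Gamma_l=\frac{\nu_l}{k\xi},\qquad b_l=\frac1\xi+\Gamma_l,\qquad\theta_l=\frac{1+\Gamma_l}{b_l},$$
$$y_l=\frac{(1+\Gamma_l)^2}{b_l}-\Gamma_l=2-\frac1\xi+\frac{\tau}{\xi(k+\nu_l)}.$$
Expanding the squares gives
$$2w_nw_l=\frac{w_n^2}{\xi}+y_lw_l^2+\Gamma_l(w_n-w_l)^2-b_l(w_n-\theta_lw_l)^2.\tag{2.3}$$

The set $O_s=\{n:s\prec n\}$ has at most $k$ elements. So, for every real $t$,
$$\sum_{\{l,n\}\subset O_s}(w_n-w_l)^2\le k\sum_{n\in O_s}(w_n-t)^2.$$
Since $\prec$ is transitive and $b_s\ge1/\xi$, the choice $t=\theta_sw_s$ yields
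$$\sum_{l\prec n}\Gamma_l(w_n-w_l)^2=\frac1{k\xi}\sum_{s\prec l\prec n}(w_n-w_l)^2\le\sum_{s\prec n}b_s(w_n-\theta_sw_s)^2.$$
Thus the last two terms of (2.3) may be dropped after summing over all nested pairs.

Now fix $l$. Let $o=|O_l|$, and let $c$ and $c'$ count the earlier and the later jobs that cross $l$. In the resulting upper bound, the coefficient of $w_l^2$ is
$$1+oy_l+c+c'+\nu_l/\xi.$$
Counting the intervals through $d(l)$ and through $l$ gives $o+c\le k$ and $o+c'\le k$. Also $\tau_l=\nu_l+c$. Finally $\tau_l+o\le\tau$, because if $o>0$, the last job $n\in O_l$ satisfies $n\ge l+o$ and $d(n)\le d(l)$.

Put $e=k-o-c\ge0$ and $\zeta=k+\nu_l$. Then $o\le\zeta\le\tau+e$, and the coefficient is at most
$$1+2k-e+\frac1\xi\Big(\tau-k+(\zeta-\tau)\Big(1-\frac o\zeta\Big)\Big)\le1+2k-e+\frac{\tau-k+e}{\xi}\le\Theta.\qquad\square$$

## 3. Main results

In the first two lemmas the problem is admissible, $z\in\Omega$ is fixed, and (L) and (S) hold. Write
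$$u_n=\|g_n\|,\qquad g_n=u_ne_n,\qquad\phi_n=u_n/a_n,\qquad\sigma_n=2\langle e_n,x_{d(n)}-z\rangle-\phi_n,$$
where $\|e_n\|=1$. If $g_n\neq0$, then $\sigma_n\ge0$ by Lemma 2.1. If $g_n=0$, we choose $e_n$ so that $\sigma_n\ge0$.

Fix a horizon $N$. In the following definitions all job indices run over $[0,N]$. Put
$$\langle f,f'\rangle_a=\sum_na_nf_nf_n',\qquad(Kf)_n=\sum_{l\sim n}a_lf_l.$$
The operator $K$ is self-adjoint for this inner product and has nonnegative entries. By (S), its norm is at most $b=1+\sup_n\varepsilon_n$. Products of sequences are taken termwise. Define
$$V=K\phi,\qquad h=\phi-V,\qquad\Delta_n=\sum_{l\sim n}u_l\|e_l-e_n\|^2,\qquad\chi=|h|+\sigma+\Delta,$$
$$P_N=\|x_0-z\|^2+\sum_{n\le N}a_n\varepsilon_n\phi_n^2,\qquad F_N=\sum_{n\le N}a_n\phi_n^4,\qquad R=\sqrt{P_N}.$$
The letter $C$ denotes constants independent of $N$.

**Lemma 3.1.** *We have $\|x_n-z\|\le R$ for $n\le N+1$, and*
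$$\sum_nu_n\sigma_n\le P_N,\quad\sum_nu_n\Delta_n\le2P_N,\quad\|h\|_a^2\le6bP_N,\quad\|\phi\chi\|_a\le CP_N.$$

*Proof.* We start from the usual expansion for delayed iterations (compare [6, Lemma 2]). Since $x_n=x_{d(n)}-\sum_{l=d(n)}^{n-1}g_l$,
$$\|x_{n+1}-z\|^2=\|x_n-z\|^2-u_n(\sigma_n+\phi_n)+\|g_n\|^2+2\sum_{l=d(n)}^{n-1}\langle g_n,g_l\rangle.$$
Sum over $n\le N$ and use $\langle g_n,g_l\rangle=u_nu_l(1-\frac12\|e_n-e_l\|^2)$. With $Q=I+\operatorname{diag}(\varepsilon_n)-K$, this gives
$$\|x_{N+1}-z\|^2+\sum_nu_n\sigma_n+\frac12\sum_nu_n\Delta_n+\langle\phi,Q\phi\rangle_a=P_N.$$
By (S), $0\le Q\le2bI$, so all four terms are nonnegative. As $P_N$ is nondecreasing in $N$, the first three assertions follow.

Moreover $\|Q\phi\|_a^2\le2bP_N$ and $\|\varepsilon\phi\|_a^2\le bP_N$. Hence $h=Q\phi-\varepsilon\phi$ satisfies $\|h\|_a^2\le6bP_N$.

Finally, $\phi_n+\sigma_n\le2R$. Also $\Delta_n\le4V_n\le4\phi_n+4|h_n|$, which implies $\Delta_n^2\le8\phi_n\Delta_n+16h_n^2$. Therefore
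$$a_n\phi_n^2\chi_n^2\le CR^2\,(a_nh_n^2+u_n\sigma_n+u_n\Delta_n).$$
Summation gives the last assertion. □

The idea of the next lemma is that, where $\chi$ is small, nearly all the displacement of the jobs overlapping a given job comes from jobs in progress at one common time. Condition (L) then gives a strict contraction.

**Lemma 3.2.** *The sequences $\{P_N\}$ and $\{F_N\}$ are bounded.*

*Proof.* Fix $\theta\in(\sqrt\Lambda,1)$. Choose $N_0$ so that
$$\bar\Lambda=\sup_{s\ge N_0}\Lambda_s\quad\text{and}\quad\bar b=1+\sup_{n\ge N_0}\varepsilon_n$$
satisfy $\bar\Lambda\bar b\le\theta^2$. Choose $N_1$ so that $d(l)\ge N_0$ whenever $l\sim j$ and $j\ge N_1$. These choices do not depend on $N$. We claim that, for $N_1\le j\le N$ and $t>0$,
$$\phi_j\le\sqrt{\bar\Lambda\,(K\phi^2)_j}+\chi_j+24t+\frac{(K(\phi\chi))_j}{t}+\frac{R^2\Delta_j}{t^2}.\tag{3.1}$$

Let
$$X=\{l\le N:\ l\sim j,\ \chi_l\le t,\ R\|e_l-e_j\|\le t\}.$$
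By Markov's inequality,
$$V_j\le\sum_{q\in X}u_q+\frac{(K(\phi\chi))_j}{t}+\frac{R^2\Delta_j}{t^2}.\tag{3.2}$$
Since $\phi_j\le V_j+|h_j|$, the claim follows if $X$ is empty. Otherwise let $l=\min X$, and choose $l'\in X$ for which $s=d(l')$ is largest. Then $s\ge N_0$. Every $q\in X$ with $q\ge s$ has $s\in J_q$. By the Cauchy–Schwarz inequality,
$$\sum_{q\in X,\ q\ge s}u_q\le\sqrt{\bar\Lambda\,(K\phi^2)_j}.\tag{3.3}$$

If $l\ge s$, this accounts for all of $X$. Suppose that $l<s$. The other members of $X$ then contribute at most
$$Y=\sum_{q=d(l)}^{s-1}u_q.$$
A job that overlaps $l$ but not $l'$ has its index in $[d(l),s)$. Hence $V_l-V_{l'}\le Y$. For $q\in\{l,l'\}$, the identity $2\langle e_q,x_{d(q)}-z\rangle=V_q+h_q+\sigma_q$ and the definition of $X$ give
$$|2\langle e_j,x_{d(q)}-z\rangle-V_q|\le3t.$$
Subtracting these two estimates, we get
$$2Y-\sum_{q=d(l)}^{s-1}u_q\|e_q-e_j\|^2=2\langle e_j,x_{d(l)}-x_s\rangle\le Y+6t.\tag{3.4}$$

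Because $d(j)\le l$ and $s\le j$, each $q\in[d(l),s)$ lies in $J_l\cup J_j$, and so overlaps $l$ or $j$. Also $V_l\le2R+t$, which gives $V_l\|e_l-e_j\|^2\le8t$. The sum in (3.4) is therefore at most
$$\Delta_j+2\Delta_l+2V_l\|e_l-e_j\|^2\le\Delta_j+18t.$$
Thus $Y\le\Delta_j+24t$. Together with (3.2) and (3.3), this proves (3.1).

The compression of $K$ to the indices $n\ge N_0$ has norm at most $\bar b$. So Hölder's inequality gives
$$\sum_{j\ge N_1}a_j\phi_j^3\sqrt{\bar\Lambda(K\phi^2)_j}\le\bar\Lambda^{1/2}F_N^{3/4}(\bar b^2F_N)^{1/4}\le\theta F_N.$$
Put $\delta=(1-\theta)/48$. For each $j\ge N_1$ with $\phi_j>0$, take $t=\delta\phi_j$ in (3.1) and multiply by $a_j\phi_j^3$. Summing, and absorbing the terms of $F_N$ with $j<N_1$ in a constant, we obtain
$$F_N\le C+(\theta+24\delta)F_N+\Big(1+\frac b\delta\Big)F_N^{1/2}\|\phi\chi\|_a+\frac{R^2}{\delta^2}\sum_ju_j\Delta_j.$$
By Lemma 3.1, $F_N\le C(1+P_NF_N^{1/2}+P_N^2)$. Hence
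$$F_N^{1/2}\le C_*(1+P_N),\tag{3.5}$$
with $C_*$ independent of $N$.

Choose $N_2$ such that $(\sum_{n>N_2}a_n\varepsilon_n^2)^{1/2}\le1/(2C_*)$. For $N\ge N_2$, the Cauchy–Schwarz inequality and (3.5) give
$$P_N\le P_{N_2}+\frac{F_N^{1/2}}{2C_*}\le P_{N_2}+\frac{1+P_N}2.$$
So $\{P_N\}$ is bounded, and by (3.5) so is $\{F_N\}$. □

We can now prove the convergence theorem.

**Theorem 3.1.** *If* (C), (L) *and* (S) *hold, then for every admissible problem and every $x_0\in H_1$, the sequence (1.2) converges weakly to a point of $\Omega$.*

*Proof.* By Lemmas 3.1 and 3.2, $\{x_n\}$ is bounded and $\sum a_n\phi_n^4<\infty$. For every horizon $N\ge n$ we have $\|x_n-x_{d(n)}\|\le V_n\le\phi_n+|h_n|$. Consequently
$$\sum_{n=0}^\infty a_n\big(\|x_n-x_{d(n)}\|-\phi_n\big)_+^2<\infty.\tag{3.6}$$
By (C) and Hölder's inequality,
$$\sum_{n\in I_\nu}u_n\le c_2^{3/4}\Big(\sum_{n\in I_\nu}a_n\phi_n^4\Big)^{1/4}\to0.\tag{3.7}$$
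Lemma 2.1 gives $a_n\rho_n^2\le Cu_n$. Using this with (3.6), (3.7) and the Cauchy–Schwarz inequality, we find
$$\sum_{n\in I_\nu}a_n\big(\rho_n^2+\|x_n-x_{d(n)}\|\big)\to0.$$

Fix $i\le p+r$. By (C) there are $l_\nu\in I_\nu$ with $i(l_\nu)=i$, $\rho_{l_\nu}\to0$ and $x_{l_\nu}-x_{d(l_\nu)}\to0$. By (3.7),
$$\max_{n\in I_\nu}\|x_n-x_{d(l_\nu)}\|\to0.$$
So each weak cluster point $x^*$ of $\{x_n\}$ is also one of $\{x_{d(l_\nu)}\}$. Demiclosedness and the weak continuity of $A$ show that $x^*$ satisfies the $i$th constraint of (1.1). As $i$ was arbitrary, $x^*\in\Omega$.

We finish with a variant of Opial's argument [11]. For each $z\in\Omega$, the series
$$\sum_nu_n\sigma_n=\sum_n\big(2\langle g_n,x_{d(n)}-z\rangle-\|g_n\|^2/a_n\big)$$
converges. Subtracting the series for two weak cluster points $z,z'$ shows that $\sum\langle g_n,z-z'\rangle$ converges. Thus $\langle x_n,z-z'\rangle$ has a limit, which equals both $\langle z,z-z'\rangle$ and $\langle z',z-z'\rangle$. Hence $z=z'$. □

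We turn to the necessity of (S). Identify $\mathbb R^2$ with $\mathbb C$, and let
$$D=\{q\in\mathbb C:2\operatorname{Re}q>|q|^2\},$$
the open disc with center $1$ and radius $1$. We consider the recursion
$$x_{n+1}=x_n-a_nq_nx_{d(n)}\tag{3.8}$$
and the quadratic form
$$E(w)=\sum_{n\sim l}w_nw_l-\sum_nw_n^2/a_n.$$
The norms $\|\cdot\|_2$ and $\|\cdot\|_4$ are unweighted.

**Lemma 3.3.** *Let $a>0$ and $\tau\ge1$. There is $c=c(a,\tau)>0$ with the following property. Suppose that jobs $0,\dots,N$ have $a_n\ge a$ and $\tau_n\le\tau$. Let $w\ge0$ on $[0,N]$ satisfy*
$$\|w\|_4\le c,\qquad E(w)\ge2,\qquad E(w\mathbf 1_{(n,N]})<2\quad(0\le n\le N).$$
*Then there are $q_n\in\overline D$ such that the solution of (3.8) with $x_0=1$ satisfies $|x_n|>1/2$ for all $n\le N+1$, and $|x_{N+1}|>3/2$.*

*Proof.* Let $C_1\ge1$ be a constant to be chosen, and assume $C_1c^2\le1$. Put
$$\bar w_n=\max_{l\le n}2^{l-n}w_l,\qquad W_n=\sum_{l=d(n)}^{n-1}w_l,$$
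$$y_n=w_nW_n+\frac12\Big(1-\frac1{a_n}\Big)w_n^2-C_1\bar w_n^4,\qquad Y_n=\sum_{l=d(n)}^{n-1}y_l.$$
Define $x_{n+1}=x_n\exp(y_n+\mathrm iw_n)$, and let (3.8) determine $q_n$. Then
$$a_nq_n=\exp(Y_n+\mathrm iW_n)\big(1-\exp(y_n+\mathrm iw_n)\big).$$
For $l\in J_n$ we have $w_l\le\bar w_l\le2^\tau\bar w_n$, and hence $y_l=O(\bar w_n^2)$. Here and below the implied constants depend only on $a$ and $\tau$. They do not depend on $C_1$, because $C_1\bar w_l^2\le1$. Taylor's formula gives
$$\operatorname{Re}(a_nq_n)=-y_n+w_nW_n+\tfrac12w_n^2+O(\bar w_n^4),\qquad|a_nq_n|^2=w_n^2+O(\bar w_n^4).$$
Therefore
$$a_n(2\operatorname{Re}q_n-|q_n|^2)=2C_1\bar w_n^4+O(\bar w_n^4).$$
We fix $C_1=C_1(a,\tau)$ so large that this is nonnegative, that is, $q_n\in\overline D$.

Since $\sum\bar w_n^4\le2c^4$,
$$\log|x_{n+1}|^2=2\sum_{l\le n}y_l\ge E(w\mathbf 1_{[0,n]})-4C_1c^4.$$
At most $\tau^2$ overlapping unordered pairs have one member in $[0,n]$ and the other in $(n,N]$. Hence
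$$E(w\mathbf 1_{[0,n]})\ge E(w)-E(w\mathbf 1_{(n,N]})-2\tau^2c^2\ge-2\tau^2c^2.$$
For small $c$ we get $\log|x_{n+1}|^2\ge-1$ for all $n\le N$, and $\log|x_{N+1}|^2\ge1$. These imply the assertion. □

**Theorem 3.2.** *Let the scheme (1.2) be repetition-free, with $\inf a_n>0$.*

(i) *Suppose that* (S) *fails. For any prescribed $\beta_i,\mu_j<1$ and $\lambda>0$, there are an admissible problem with $H_1=H_2=\mathbb R^2$, $C^\infty$ mappings and $\Omega=\{0\}$, and a starting point, such that $\|x_n\|\to\infty$.*

(ii) *Suppose that* (C) *holds, and that either* (L) *holds or the overlap graph is connected. Then the scheme is universally convergent if and only if* (S) *holds.*

*Proof.* Part (ii) follows from (i), Theorem 3.1 and Lemma 2.2(ii). To prove (i), put $a=\min\{1,\inf a_n\}$.

*Step 1. There is an integer $\tau\ge1$ such that, for all $N$ and $c>0$, some $w\ge0$ with finite support $G\subset[N,\infty)$ satisfies*
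$$\|w\|_4\le c,\qquad E(w)\ge2,\qquad|G\cap J_n|\le\tau+1\quad(n\in G).\tag{3.9}$$

Suppose first that the delays are unbounded, and take $\tau\ge2/a^2$. For a job $n$ with $\tau_n\ge\tau$, consider the vector equal to $1$ at $n$, to $a$ on $[n-\tau,n)$, and to $0$ elsewhere. It has
$$E\ge2\tau a-1/a-\tau a\ge1.$$
Add $k$ such vectors supported in $[N,\infty)$, so far apart that jobs from different supports do not overlap, and multiply the sum by $\sqrt{2/k}$. The result has $E(w)\ge2$ and $\|w\|_4^4\le4(\tau+1)/k$. This gives (3.9) for large $k$.

Suppose next that the delays are bounded by $\tau$, and that the assertion fails for some $N$ and $c$. On the cone of finitely supported $v\ge0$ on $[N,\infty)$, the function $v\mapsto E(\sqrt v)$ is concave and positively homogeneous. So the set $Z=\{v:E(\sqrt v)\ge2\}$ is convex, and by assumption $\|v\|_2>c^2$ on $Z$.

If $Z$ is empty, put $v'=0$. Otherwise let $v^*\ge0$ be the point of least norm in the $\ell^2$-closure of $Z$, and put $v'=2v^*/\|v^*\|_2^2$. Then $\langle v',v\rangle\ge2$ on $Z$. In both cases, homogeneity gives
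$$E(w)\le\sum_nv_n'w_n^2$$
for all finitely supported $w\ge0$ on $[N,\infty)$. In particular $1-1/a_n\le v_n'\to0$, so $\{a_n\}$ is bounded. Taking $\varepsilon_n=a_nv_n'$ and using Lemma 2.2(i), we obtain (S), a contradiction.

*Step 2. There are $q_n\in D$, depending only on the pair $(i(n),d(n))$, such that the solution of (3.8) with $x_0=1$ has distinct terms and $|x_n|\to\infty$.*

Choose $N$ so that no job $n\ge N$ shares its pair with another job. For $n<N$, let every $q_n$ equal one small real number $q>0$. Then $x_n=1-q\sum_{l<n}a_l+O(q^2)$, so $x_0,\dots,x_N$ are distinct and nonzero.

Suppose now that the construction has reached some $N$, with $x_0,\dots,x_N$ distinct and nonzero. Take $w$ as in (3.9), with $c=c(a,\tau)$, and so far out that $d(n)\ge N$ on $G$. Replace $w$ by a restriction with minimal support subject to $E(w)\ge2$. Put $N'=1+\max G$, and provisionally set $q_n=0$ for $n\in[N,N')\setminus G$.

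These null updates can be deleted. After renumbering, the jobs of $G$ form a finite schedule with delays at most $\tau$, the same overlaps, and starting point $x_N$. By Lemma 3.3 and the linearity of (3.8), there are $q_n\in\overline D$ for $n\in G$ such that
$$|x_n|>\tfrac12|x_N|\quad(N\le n\le N'),\qquad|x_{N'}|>\tfrac32|x_N|.\tag{3.10}$$
These strict inequalities survive small changes of $q_N,\dots,q_{N'-1}$. Since $x_{n+1}$ is a nonconstant affine function of $q_n$ when $x_{d(n)}\ne0$, we can move these numbers into $D$ one after another so that $x_0,\dots,x_{N'}$ are distinct and nonzero. Now repeat the construction from $N'$. By (3.10), $|x_n|\to\infty$.

*Step 3. Construction of the mappings.* The points $x_n$ are the centers of a locally finite family of disjoint discs. Using bump functions on these discs and the convexity of $D$, we obtain $C^\infty$ functions $f_i:\mathbb C\to D$, equal to $1$ outside the discs, with $f_{i(n)}(x_{d(n)})=q_n$ for all $n$. Put
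$$A=\sqrt\lambda\,I,\qquad U_ix=x-\frac{f_i(x)\,x}{1-\beta_i},\qquad T_jy=y-\frac{f_{p+j}(y/\sqrt\lambda)\,y}{1-\mu_j}.$$
Since $0\notin D$, each mapping has $0$ as its only fixed point. The definition of $D$ gives (2.1), and continuity in finite dimensions gives demiclosedness. For this problem, (1.2) is exactly (3.8). □

Finally we derive explicit rules. Let $m=p+r$. By *cyclic dispatch to $M$ workers* we mean the following procedure. Each worker starts with $x_0$ and an arbitrary mapping. The worker that delivers update $n$ is handed $x_{n+1}$ and mapping number $(n\bmod m)+1$. The order of the infinitely many deliveries is arbitrary, and some workers may stop forever. The concurrency is at most $M$, and $d(n)\to\infty$ because each iterate is read at most $M$ times.

**Theorem 3.3.** *Let $M\ge2$, and let $\{\varepsilon_n\}$ be nonnegative and nonincreasing.*

(i) *Let $\tau\ge M-1$ be an integer, and let*
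$$a_n=\frac{1+\varepsilon_n}{M+\sqrt{(M-1)\tau}}.$$
*The scheme (1.2) is universally convergent for all almost cyclic controls and all schedules with concurrency at most $M$ and delays at most $\tau$ if and only if $\sum\varepsilon_n^2<\infty$.*

(ii) *Under cyclic dispatch to $M$ workers, let*
$$a_n=\frac{1+\varepsilon_n}{\tau_n+M}.$$
*The scheme (1.2) is universally convergent for every order of deliveries if and only if $\sum\varepsilon_n^2<\infty$.*

*Proof.* Assume $\sum\varepsilon_n^2<\infty$. We check the hypotheses of Theorem 3.1. In (i), condition (C) is clear, (L) follows from $\Lambda\le M/\Theta<1$, and (S) follows from Lemma 2.3.

In (ii), job $n$ overlaps at most $\tau_n+M$ jobs, itself included. So $2w_nw_l\le w_n^2+w_l^2$ gives (S). Among the jobs with $s\in J_n$, only job $s$ can have delay zero. Hence
$$\Lambda\le\frac1M+\frac{M-1}{M+1}<1.$$
For (C), fix $s\ge1$ and $i\le m$. Exactly $M$ of the jobs handed out with $x_s,\dots,x_{s+mM-1}$ use mapping $i$. At most $M-1$ of them are unfinished after update $s+mM-1$. So one has its index $n$ in $[s,s+mM)$ and $\tau_n<mM$, whence $a_n\ge1/(mM+M)$. Thus (C) holds with windows of length $mM$.

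For the converse in (i), let $k=M-1$ and $\xi=1+\sqrt{\tau/k}$. Call job $n$ *long* if $n\ge\tau$ and $(n\bmod\tau)<k$. Give the long jobs delay $\tau$ and all other jobs delay $0$, and use cyclic control. The concurrency is at most $M$, and the numbers $d(n)$ are distinct for large $n$. If this scheme is universally convergent, Theorem 3.2 shows that (S) holds with some square-summable sequence $\{\varepsilon_n'\}$.

Put $\psi_n=\xi$ for long jobs and $\psi_n=1$ otherwise. For all $n$ from some $N_0$ on, a long job overlaps $2k+1$ long jobs and $\tau-k$ others, while any other job overlaps itself and $k$ long jobs. By (2.2),
$$\sum_{l\sim n}\psi_l=\Theta\psi_n\qquad(n\ge N_0).$$
For $w=\psi\mathbf 1_{[N_0,N]}$, the left side of (1.3) is therefore at least $\Theta\sum w_n^2-C$, with $C$ independent of $N$. It follows that
$$\sum_{n=N_0}^N\pi_n(\varepsilon_n-\varepsilon_n')\le C,\qquad\text{where }\ \pi_n=\frac{\Theta\psi_n^2}{1+\varepsilon_n}.$$
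Since $\{\varepsilon_n\}$ is nonnegative and nonincreasing, summation by parts gives
$$\frac12\sum_{n=N_0}^N\pi_n\big(\varepsilon_n^2-(\varepsilon_n')^2\big)\le\sum_{n=N_0}^N\pi_n\varepsilon_n(\varepsilon_n-\varepsilon_n')\le C\varepsilon_{N_0}.$$
The $\pi_n$ lie between two positive constants, so $\sum\varepsilon_n^2<\infty$.

For the converse in (ii), let the workers deliver in turn. For large $n$ we have $\tau_n=M-1$, so the delays and steps are those just considered, with $\tau=M-1$ and $\Theta=2M-1$. The same argument applies. □

**Remark 3.1.** To recover Algorithms 1 and 2, compute $y_k$ by a group of $r$ jobs that all read $x_k$. Then compute $x_{k+1}$ by a group of $p$ jobs, or by one job, reading $y_k$. Two jobs overlap exactly when they belong to the same group. The sums of the normalized steps over these three kinds of groups are
$$\gamma\lambda\sum_j\frac{\eta_j}{1-\mu_j},\qquad\alpha_k\sum_i\frac{\omega_i}{1-\beta_i},\qquad\frac{\alpha_k}{1-\beta_{[k]}}.$$
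Under the hypotheses of [13], these sums stay in a compact subset of $(0,1)$. Then (C) and (L) hold, and the Cauchy–Schwarz inequality in each group gives (S) with $\varepsilon_n=0$. So Theorem 3.1 contains both theorems of [13], without continuity and with the individual constants in place of their maxima. For synchronous schedules these two refinements are essentially known; see [14] and [2, Corollary 3.4].

**Remark 3.2.** The proof of Theorem 3.1 uses the formula for $g_n$ only through Lemma 2.1. Following the idea of López et al. [8], one may therefore replace $1/\lambda$ in (1.2) by $\|v\|^2/\|A^*v\|^2$, where $v=(I-T_j)Ax_{d(n)}$. If $A^*v=0$, then $v=0$ by (2.1), and we set $g_n=0$. Lemma 2.1 remains true, so Theorem 3.1 holds without knowledge of $\|A\|$.

**Remark 3.3.** Condition (L) cannot be omitted from Theorem 3.1. For example, take $p=r=1$ with alternating control, $U_1=-I$, $T_1=I$, $\beta_1=\mu_1=0$, $d(n)=n$ and $a_n=1$. Then (C) and (S) hold, but the iterates oscillate between $x_0$ and $-x_0$.

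We do not classify disconnected schedules with $\Lambda=1$, and we do not claim that (S) is necessary when $\inf a_n=0$. The necessity statements concern the scheme (1.2) on the whole demicontractive class. Smaller classes of mappings, or different updates such as the half-space projections of [4], may allow larger steps.
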